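# A Two-Thirds Law for Finite-Horizon Reach-Avoid Games in Three-Dimensional Space with Three Equal-Speed Pursuers and Bounded Sensing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three pursuers can keep an equally fast evader from crossing a plane in three-dimensional space, provided that it starts above a known barrier and is observed exactly. This paper determines what remains of that guarantee when the evader's position is reported with bounded, adversarial errors. Fix a starting point in the interior of the pursuer winning subspace and a sufficiently long finite horizon. For a small error $\delta$, a capture radius of order $\delta^{2/3}$ is necessary and sufficient, whereas the corresponding order in the planar game is $\delta$. If the error is a small fraction $\alpha$ of the range, the required radius is of order $\alpha^2$ in space and is zero in the plane. These laws follow from a criterion, sharp up to constants, for nondecreasing error profiles and pursuers with a small or zero speed advantage. For larger teams, the two-thirds law holds when the goal is strictly covered but some reachable goal point is covered by only one pursuer. If every such point is strictly covered twice, a cooperative strategy lowers the radius to $O(\delta^{3/4})$.

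## I. INTRODUCTION

In a reach-avoid differential game, an evader tries to enter a goal region and a team of pursuers tries to intercept it. The central object is the barrier, which separates the initial states won by the two sides [1]. A closed-form barrier allows the winner to be predicted at once from the players' positions. In practice these positions are measured, so the prediction is useful only if it survives measurement errors.

For players with simple motion and exact information, the geometric method gives such barriers. Yan, Shi and Zhong [2] treated equal-speed pursuers guarding a plane in three-dimensional space, and found that the barrier is a net of spherical pieces. Optimal strategies for protecting a plane were studied in [3], and faster pursuers in [4]. Zhao and Ji [5] characterized the winner in every dimension when the pursuers are no slower than the evader and see its current control.

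Several works weaken the information available to the pursuers. Dorothy et al. [6] gave a strategy that confines a slower evader near its initial Apollonius circle. Ivanov and Koshkin [7] proved that, for convex goals and positive capture radii, exact positions sampled often enough give the same value as continuous observation. Information delay is considered in [8].

Position errors have been studied in tracking games, which have no goal region. Rote [9] showed that under a bounded error, an equally fast evader in the plane gains a distance of order $t^{1/3}$ in time $t$. Klein and Suri [10] treated errors proportional to the range, and Vander Hook and Isler [11] treated bearing errors. These results concern an evader that gets *away from* a pursuer. To cross a barrier it must get *past* one, which is a different matter. Rote's effect is present in the plane, and yet we show that it does not amplify errors in the planar reach-avoid game.

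This paper studies the game of [2] with bounded adversarial sensing errors and a fixed finite horizon. There are four contributions.

First, we show that in dimension three or higher, the evader can turn a small sensing error into a complete bypass of a pursuer. The maneuver needs only the pursuer's current position and coin tosses.

Second, we give a matching pursuit strategy based on sampled noisy positions. Suppose that the pursuers have speed $1+\eta$ with $\eta\ge0$ small, and that the goal is covered once but not twice. Then the critical error at a small range $\rho$ is, up to constants,
$$
\omega(\rho)=\rho\sqrt{\rho+\eta}. \tag{1}
$$

Third, we deduce the $\delta^{2/3}$ and $\alpha^2$ laws. For sufficiently long horizons they hold throughout the interior of the three-pursuer winning subspace of [2]. In particular, the point capture assumed in [2] fails there under every positive relative error, although it tolerates small relative errors in the plane.

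Fourth, we show that the two-thirds law can be beaten when the goal is covered twice.

The step with two indistinguishable paths comes from Rote [9]. Its link with curvature resembles the game of Kohn and Serfaty [12], and inserting short dodges into a straight flight goes back to Chernous'ko [13]. The new ingredient of the bypass is a family of funnel-shaped surfaces that has no planar counterpart.

Section II formulates the game, and Section III collects preliminary facts. Section IV proves the results, and Section V concludes.

## II. PROBLEM DESCRIPTION

### A. Reach-Avoid Games with Sensing Errors

The game is played in $\mathbb R^d$ with $d\ge2$, and the main case is $d=3$. The target plane and the goal subspace are
$$
\mathcal T=\{z: z_d=0\},\qquad \Omega_{\rm goal}=\{z: z_d<0\}.
$$
The evader $E$ and the pursuers $P_1,\dots,P_N$ have Lipschitz paths $e(t)$ and $p_i(t)$ with
$$
|\dot e|\le1,\qquad |\dot p_i|\le1+\eta,\qquad 0\le\eta\le1 .
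$$
Equal speeds correspond to $\eta=0$. The initial positions $e^0$ and $p_i^0\ne e^0$ are known to everyone. The evader starts at height $e^0_d>0$, and the horizon is $T\in(e_d^0,\infty)$. No pursuer-evader distance can exceed $D=\max_i|p_i^0-e^0|+3T$.

The evader is captured when $|p_i-e|\le r$ for some $i$. The case $r=0$ is point capture.

Pursuer $P_i$ receives a Borel measurable report $m_i(t)$ of the evader's position. Until the game ends, the reports satisfy
$$
|m_i(t)-e(t)|\le\varepsilon\big(|p_i(t)-e(t)|\big), \tag{2}
$$
where the error profile $\varepsilon:(0,\infty)\to[0,\infty)$ is nondecreasing. The main examples are the absolute error $\varepsilon\equiv\delta$ and the relative error $\varepsilon(\rho)=\alpha\rho$.

A pursuit strategy assigns pursuer paths to the reports, so that the paths on $[0,t]$ depend only on the reports on $[0,t]$. Thus the pursuers may share all their information and have unlimited memory.

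The *pursuers win* if some strategy prevents $E$ from entering $\Omega_{\rm goal}$ uncaptured by time $T$, for all evader paths and reports satisfying (2). Otherwise the *evader wins*. The errors are therefore chosen by the evader's side.

### B. Problems

Let $r^*$ be the infimum of the radii $r\ge0$ for which the pursuers win.

**Problem 1 (Game of kind with sensing errors).** For which $\varepsilon$, $r$ and $\eta$ does the barrier of the exact game still predict the winner? How does $r^*$ depend on the error?

Below, $c$ and $C$ denote small and large positive constants. They may depend on $d$, $N$, $T$, the initial positions, and the fixed parameters of a lemma. They never depend on $\varepsilon$, $r$ or $\eta$. We write $a\asymp b$ if $cb\le a\le Cb$.

## III. PRELIMINARIES

### A. Evasion Space and Coverage

Let
$$
\mathcal G=\{z: z_d\le0,\ |z-e^0|\le T\}
$$
be the reachable part of the closed goal. It is a compact convex set with nonempty interior. Define
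$$
\mu_k=\max_{z\in\mathcal G}\Big(k\text{-th smallest of the numbers } |z-p_i^0|-|z-e^0|\Big),
$$
with $\mu_2=+\infty$ if $N=1$.

If $\mu_1>0$, the evasion space of [2] meets the goal, and $E$ wins by flying straight when $r$ and $\eta$ are small. Apart from the borderline cases $\mu_1=0$ and $\mu_2=0$, there are two other possibilities. We call the initial configuration

- *singly covered* if $\mu_1<0<\mu_2$;
- *doubly covered* if $\mu_2<0$.

**Lemma 1 (Three pursuers).** Let $d=N=3$, and let the projections $\bar p_i$ of the $p_i^0$ onto $\mathcal T$ be noncollinear. Let $o\in\mathcal T$ be the point with the same distance $R$ from all three pursuers. Suppose that the projection $\bar e$ of $e^0$ is interior to the triangle $\bar p_1\bar p_2\bar p_3$ and that $|e^0-o|>R$. Then the configuration is singly covered for all sufficiently large $T$.

These hypotheses describe the interior of the pursuer winning subspace in [2, Theorem 3].

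*Proof.* Write $\bar e=\sum_i\lambda_i\bar p_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. The sum
$$
\sum_i\lambda_i\big(|z-p_i^0|^2-|z-e^0|^2\big)
$$
is constant for $z\in\mathcal T$, and it is negative at $z=o$. Hence the set of points at least as close to $e^0$ as to every $p_i^0$ misses $\mathcal T$. This set is convex and contains $e^0$, so it also misses $\mathcal G$. Thus $\mu_1<0$.

There is a horizontal vector $g$ with $g\cdot(p_i^0-e^0)<0$ for $i=2,3$. These inequalities persist when $g$ is tilted slightly downward. The ray from $e^0$ in the tilted direction enters the goal, and all its points are strictly closer to $e^0$ than to $p_2^0$ and $p_3^0$. Thus $\mu_2>0$ for large $T$. ∎

Five pursuers can achieve double coverage. Place them at the vertices of a regular pentagon of circumradius $R$ in $\mathcal T$, and place $E$ over its center at a height above $R$. After any one pursuer is removed, the first part of the proof applies to three of the others.

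### B. Two Basic Estimates

The first estimate is essentially Rote's tracking bound [9].

**Lemma 2 (Tracking).** Suppose that a point $b(t)$ moves with speed at most $1+\zeta$, where $\zeta\ge0$, and is observed with error at most $\delta>0$. A unit-speed pursuer starting within $\delta$ of it can stay within
$$
3\delta^{2/3}\tau^{1/3}+\zeta\tau
$$
of it for a time $\tau\ge\delta$.

*Proof.* Let $\hat b$ be the observation, and take $\dot p=(\hat b-p)/\max\{|\hat b-p|,\delta\}$. Put $R=|b-p|$ and $R_0=2\delta^{2/3}\tau^{1/3}\ge2\delta$. When $R\ge R_0$, the heading error is at most $\arcsin(\delta/R)$. Hence
$$
\dot R\le1+\zeta-\sqrt{1-\delta^2/R^2}\le\zeta+\delta^2/R_0^2 .
$$
It follows that $R\le R_0+\zeta\tau+\delta^2\tau/R_0^2$, which gives the claim. ∎

**Lemma 3 (Linear lower bound).** Let $\varepsilon\equiv\delta$. For every $d\ge2$ and every initial configuration, $r^*\ge c\delta$ when $\delta$ and $\eta$ are small.

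*Proof.* Choose $2N+1$ distinct unit vectors whose downward components exceed $e_d^0/T$. Let $\gamma$ be their least pairwise distance. Assume that $r\le\gamma\delta/4$ and $2r+\eta\delta<\gamma^3\delta/24$.

Divide time into steps of length $\delta$. We maintain the property that every pursuer is at distance at least $\gamma\delta/2$ at the start of each step. During a step, $E$ flies at unit speed along one of the chosen directions, and all reports show its position at the start of the step. The pursuers' motion in that step therefore does not depend on the direction.

Suppose that one pursuer comes within $r$ of two candidate paths, with directions $v$ and $v'$, at elapsed times $t\le t'$. Then $t\ge\gamma\delta/12$. Since $|t'v'-tv|^2=(t'-t)^2+tt'|v-v'|^2$, we get
$$
2r+\eta\delta\ge|t'v'-tv|-(t'-t)\ge t\gamma^2/2\ge\gamma^3\delta/24,
$$
a contradiction. So each pursuer intercepts at most one candidate. It also finishes at distance less than $\gamma\delta/2$ from at most one endpoint. At least one candidate remains, and $E$ takes it. Repeating this brings $E$ into the goal by time $T$. ∎

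## IV. BARRIER AND WINNING SUBSPACES UNDER SENSING ERRORS

### A. One Pursuer Versus One Evader

With exact information, a pursuer guards the bisector of the initial positions by mirroring the evader. The next lemma gives conditions under which it can nearly do so from noisy samples. We omit the pursuer's index, and $\omega$ is given by (1).

**Lemma 4 (Holding a plane).** Let $n=(p^0-e^0)/|p^0-e^0|$, let $w_0=n\cdot(p^0+e^0)/2$, and fix $\sigma>0$. There is $c>0$ with the following property. Suppose that either

1. $\varepsilon(\rho)\le c\,\omega(\rho)$ for all $\rho\in(r,D]$, or
2. $d=2$ and $\varepsilon(\rho)\le c\rho$ for all $\rho\in(r,D]$.

Then the pursuer, using only its own reports, can enforce $n\cdot e(t)\le w_0+\sigma$ until capture or time $T$.

*Proof.* **The invariant.** Put
$$
\vartheta=\frac{\sigma}{2T},\qquad w(t)=w_0+\frac\sigma2+\vartheta t,\qquad K(t)=\Big(2-\frac tT\Big)\max\Big\{2,\frac2\vartheta\Big\}.
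$$
Write $p-e=an+y$ with $y\perp n$, and let $W=|p-e|$. Define
$$
q=\max\{n\cdot p-w(t),0\},\qquad V=(2q,Ky),\qquad S=|V|,\qquad \Phi=a-S .
$$
Initially $\Phi>0$. Whenever $\Phi>0$, we have $n\cdot e<n\cdot p-2q\le w(t)\le w_0+\sigma$. It therefore suffices to keep $\Phi$ positive.

For $S>0$, set
$$
s=\frac{2q}{S}\in[0,1],\qquad l=\frac{K^2y}{S},\qquad G_E=n-l,\qquad G_P=(1-2s)n-l .
$$
Then $|l|=K\sqrt{1-s^2}$. Almost everywhere,
$$
\dot\Phi=G_P\cdot\dot p-G_E\cdot\dot e+2s\vartheta-\frac{\dot K}{K}S(1-s^2). \tag{3}
$$
We have $-\dot K/K\ge1/(2T)$, and $K\ge2$ gives $|G_P|\ge1$. Moreover, $|G_E|^2-|G_P|^2=4s(1-s)$ and $|G_E|+|G_P|\ge2K(1-s)$. Hence
$$
|G_E|-|G_P|\le2s/K\le s\vartheta . \tag{4}
$$

**The strategy.** At a sampling time $t_j$, the pursuer evaluates $V$ and $G_P$ with the report in place of $e$, obtaining $\hat V$ and $\hat G$. It uses the velocity $(1+\eta)\hat G/|\hat G|$, or rests if $\hat V=0$. It samples again after the time
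$$
\tau_j=c\,|p(t_j)-m(t_j)|^{3/2}.
$$
For small $c$, either hypothesis gives $\varepsilon(\rho)\le\rho/2$ on $(r,D]$. The reported range, and the true range throughout the sampling interval, are then within a factor of two of $W_j=W(t_j)$. In particular, sampling times can accumulate only if $W\to0$, which means capture.

**Verification.** Suppose that $\Phi$ first vanishes at a time $\bar t$ before capture. At that time $a=S$ and $|y|\le S/2$, so $0<S\le W\le3S/2$. Hence $W/2\le S\le2W$ on a short interval ending at $\bar t$. We work on this interval.

We have
$$
\hat V=V+(0,\zeta)+O(\tau_j),\qquad |\zeta|\le C\varepsilon(W_j).
$$
Thus $\hat V\ne0$ for small $c$. The vector $G_P$ is a Lipschitz function of $V/|V|$ and $K$. Writing $\Delta=|G_P-\hat G|$, we obtain
$$
\Delta\le C\big(\varepsilon(W_j)+\tau_j\big)/W .
$$
Under hypothesis 1, this gives $\Delta^2\le Cc^2(W+\eta)$, where $C$ is independent of $c$.

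If $d=2$, then $V$ is a vector in a plane. The sine of the angle between $V$ and $V+(0,\zeta)$ is
$$
\frac{2q|\zeta|}{S\,|V+(0,\zeta)|}\le\frac{2s|\zeta|}{S}.
$$
In this case $\Delta\le C(s\,\varepsilon(W_j)+\tau_j)/W$, so hypothesis 2 gives $\Delta^2\le Cc^2(s+W)$.

Since $|\hat G|\ge1$, we have $G_P\cdot\hat G/|\hat G|\ge|G_P|-\Delta^2/2$. Therefore $G_P\cdot\dot p\ge|G_P|+\eta-\Delta^2$. By (3) and (4),
$$
\dot\Phi\ge\eta+s\vartheta+\frac{S(1-s^2)}{2T}-\Delta^2\ge c_1(\eta+s+W)-\Delta^2 .
$$
Here $c_1>0$ is independent of $c$; consider $s\ge1/2$ and $s<1/2$ separately and use $W\le D$. For small $c$, either hypothesis now gives $\dot\Phi>0$ on the interval. This contradicts the choice of $\bar t$. ∎

When $d\ge3$, an error can also rotate $y$ about $n$, and the factor $s$ in the planar estimate is lost. The next lemma shows that no strategy can repair this loss.

**Lemma 5 (Passing a pursuer).** Let $d\ge3$ and $\theta\in(0,\pi/4]$. There are $c_0\in(0,1)$ and $c,C>0$, depending only on $\theta$ and $d$, with the following property. Let $g$ be a unit vector, let $0<\beta\le c$, and let $\eta\le c\beta^2$. If $|p-e|=\ell>0$, then $E$ has a maneuver such that:

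1. all reports have error at most $\beta\ell$;
2. $|p-e|\ge c_0\ell$ throughout;
3. the duration is at most $C\ell/\beta^2$;
4. at the end, $h\cdot(p-e)\le-2\ell$ for a unit vector $h$ within angle $2\theta$ of $g$.

The maneuver uses the pursuer's current position and a sequence of signs. If the signs are independent fair coins, it succeeds with probability at least $1-\exp(-c/\beta^2)$ against every pursuit strategy. In particular, against each strategy some sequence of signs succeeds.

*Proof.* Rescale space and time so that $\ell=1$, and write $x=p-e$.

**The funnel.** Choose a unit vector $g_1$ within angle $\theta$ of $g$ such that the initial $x$ has distance at least $\sin\theta$ from the line $\mathbb Rg_1$. Write $x=zg_1+y$ with $y\perp g_1$, and put $s=|y|$. Define
$$
f(x)=A\sqrt s-z,\qquad A=6/\sqrt{\sin\theta}.
$$
Initially $f\ge5$. Since $f(x)\le A\sqrt{|x|}+|x|$,
$$
f(x)\ge3\quad\Longrightarrow\quad|x|\ge c_0:=4/A^2. \tag{5}
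$$

Choose $s_1>1$ such that $A\sqrt s-s\sin\theta\le-2$ for all $s\ge s_1$. The set
$$
\mathcal K=\{x: f(x)\ge4,\ z\ge-2,\ s\le s_1\}
$$
is compact and contains the initial point. On it, $s\ge4/A^2$.

It is enough to leave $\mathcal K$ with $f\ge4$. If $z<-2$ at that moment, property 4 holds with $h=g_1$. If $s>s_1$, it holds with $h=g_1\cos\theta-(y/s)\sin\theta$, because $z\le A\sqrt s$.

**One step.** Suppose that a step begins at $x\in\mathcal K$, and measure time from its beginning. Let
$$
\nu=\frac{\nabla f(x)}{|\nabla f(x)|},\qquad \kappa=\frac{A}{2s^{3/2}} .
$$
The Hessian $H$ of $f$ at $x$ has eigenvalue $0$ along $g_1$, eigenvalue $-\kappa/2$ along $y$, and eigenvalue $\kappa$ on their orthogonal complement. Since $d\ge3$, this complement contains a unit vector $b$. Note that $b\perp\nu$. Put
$$
L=\frac{4|\nabla f(x)|}{3\kappa},\qquad \gamma=\frac\beta L .
$$
Both $\kappa$ and $L$ are bounded above and away from zero on $\mathcal K$.

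The evader picks a sign $\varsigma=\pm1$ and follows the unit-speed path
$$
e(t)=m(t)-\varsigma\gamma t\,b,\qquad m(t)=e(0)-t\sqrt{1-\gamma^2}\,\nu .
$$
Every pursuer receives the report $m(t)$. Let $u(t)=p(t)-m(t)-x$. The step ends as soon as $t=L$ or $|u|=u_0$, where $u_0$ is a small constant chosen below.

The error is at most $\beta$. The reports do not depend on $\varsigma$, so neither do $u$ and the ending time. The true relative position is $x+u+\varsigma\gamma t\,b$.

The speed bound of the pursuer says that $|u-t\sqrt{1-\gamma^2}\,\nu|\le(1+\eta)t$. Squaring gives
$$
2t\sqrt{1-\gamma^2}\;\nu\cdot u\ge|u|^2-t^2(\gamma^2+3\eta).
$$
Using $t\le L$ and the definition of $L$, we get
$$
\nabla f(x)\cdot u\ge\frac{3\kappa}{8}|u|^2-\frac{3\kappa}{8}\beta^2-C(\beta^4+\eta).
$$
For small $u_0$ and $\beta$, the step stays in a region where the third derivatives of $f$ are bounded. Also $u\cdot Hu\ge-\kappa|u|^2/2$ and $Hb=\kappa b$. By Taylor's formula, the increase of $f$ is at least
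$$
\varsigma\kappa\gamma t\,(b\cdot u)+\frac\kappa8|u|^2+\frac\kappa2\gamma^2t^2-\frac{3\kappa}8\beta^2-C\big(|u|^3+\beta^3+\eta\big). \tag{6}
$$
Fix $u_0$ so that $Cu_0\le\kappa/16$ on $\mathcal K$. Then take $\beta$ and $\eta/\beta^2$ small.

Throughout the step, (6) is at least $-1$. Hence $f\ge3$, and (5) gives property 2. If the step ends with $t=L$, the third and fourth terms of (6) add up to $\kappa\beta^2/8$. If it ends with $|u|=u_0$, the second term dominates the losses. In both cases the increase over the step is at least
$$
c_1\big(|u|^2+\beta^2\big)+\varsigma Y,\qquad |Y|\le C_1\beta|u|, \tag{7}
$$
where $u$ and $Y$ do not depend on $\varsigma$.

**Iteration.** Repeat the step until it ends outside $\mathcal K$. Let $f_j$ be the value of $f$ after $j$ steps, and put $\lambda=2c_1/(C_1^2\beta^2)$. For a fair sign,
$$
\mathbb E\,e^{-\lambda\varsigma Y}\le e^{\lambda^2Y^2/2}\le e^{\lambda c_1|u|^2}.
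$$
By (7), the process $\exp\big(-\lambda(f_j-f_0-c_1\beta^2j)\big)$, stopped at the last step, is a nonnegative supermartingale. Its maximal inequality shows that, with probability at least $1-e^{-\lambda}$,
$$
f_j\ge4+c_1\beta^2j\quad\text{at every step.} \tag{8}
$$
The maneuver is abandoned if (8) ever fails. Otherwise, since $f$ is bounded on $\mathcal K$, the relative position leaves $\mathcal K$ after at most $C/\beta^2$ steps, and it does so with $f\ge4$. Each step has bounded duration. This proves properties 3 and 4. ∎

The two candidate paths separate around the axis of the funnel, where the curvature favors the evader. The pursuer can slide along the meridian, where the curvature favors it, but the corresponding eigenvalue is only half as large. In the plane only the meridian exists.

### B. Two Pursuers Versus One Evader

Two pursuers can take turns: one blocks the evader while the other regains its lead. In this subsection $\varepsilon\equiv\delta$, both pursuers use a common report $m$, and $g_0$ is the downward unit vector. For a constant $M$, define
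$$
\tau=M\delta^{1/4},\qquad \chi=\delta^{2/3}\tau^{1/3}=M^{1/3}\delta^{3/4},\qquad \Lambda=\sqrt{\chi\tau}=M^{2/3}\delta^{1/2}. \tag{9}
$$
As $\delta\to0$, we have $\delta\ll\chi\ll\Lambda\ll\tau\ll1$.

**Lemma 6 (Relay).** Fix $\sigma>0$, put $\xi=\min\{1,\sigma/(4T)\}$, and choose $M$ with $168\,TM^{-4/3}\le\xi/2$. Let $\delta$ be small and $r\ge3\chi$. Suppose that, at some time, two pursuers are within $\xi\Lambda/4$ of $m+\Lambda g_0$. Then they can prevent $E$ from descending a further distance $\sigma$ uncaptured during the rest of the game.

*Proof.* Divide the remaining time into $J\le2T/\tau$ rounds of length $\tau$. For $0\le j\le J$, put
$$
\xi_j=\frac\xi2+\frac{84j\chi}{\Lambda}\le\xi,\qquad \Lambda_j=\frac{3\Lambda}2+21j\chi\le2\Lambda .
$$
The inequalities follow from $\chi/(\Lambda\tau)=M^{-4/3}$. Let $x_\perp$ be the horizontal part of $x$, and define the convex sets
$$
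Q_j=\{x:|x_\perp|\le\xi_j\,g_0\cdot x\},\qquad Q_j'=\{x\in Q_j: g_0\cdot x\le\Lambda_j\}.
$$

In each round, one pursuer $P_A$ blocks and the other, $P_B$, recovers. Let $X_A$ and $X_B$ be their positions relative to $m$ at the start $t_j$ of round $j$. We maintain
$$
X_A\in Q_j',\qquad g_0\cdot X_A\ge\Lambda/2,\qquad \operatorname{dist}(X_B,Q_j')\le4\chi . \tag{10}
$$
This holds for $j=0$ by hypothesis.

Let $n=X_A/|X_A|$, and let $\pi_k$ be the nearest-point projection onto the half-space $\{z:n\cdot z\le k\}$. Let $\lambda\ge0$ be the least number with $g_0\cdot(X_B+\lambda n)\ge\Lambda$. By (10), $|X_A|\le3\Lambda$ and $\lambda\le2\Lambda$. The two pursuers track the points
$$
b_A(t)=\pi_{k_A}\big(e(t)+X_A\big),\qquad b_B(t)=\pi_{k_B(t)}\big(e(t)+X_B+\lambda n\big),
$$
where
$$
k_A=n\cdot p_A(t_j),\qquad k_B(t)=n\cdot p_B(t_j)+5\Lambda(t-t_j)/\tau .
$$
Each point starts within $\delta$ of its pursuer, and is known within $\delta$ upon replacing $e$ by $m$. Their speeds are at most $1$ and $\sqrt{1+25\Lambda^2/\tau^2}$. By Lemma 2, the tracking errors are at most $3\chi$ and $16\chi$.

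If $n\cdot e$ reaches $k_A$, then $b_A=e$ and $E$ is captured. Otherwise,
$$
n\cdot\big(e(t)-m(t_j)\big)<|X_A|\le3\Lambda \tag{11}
$$
throughout the round. In that case $b_A-e$ lies on the segment $[0,X_A]\subset Q_j'$. At the end of the round, $p_A-m$ is therefore within $4\chi$ of $Q_j'$.

By (11) and $\lambda\le2\Lambda$, the projection in $b_B$ is inactive at the end of the round. Thus $p_B-m$ is then within $17\chi$ of $X_B+\lambda n$. Since $Q_j$ is a convex cone containing $n$, the point $p_B-m$ is within $21\chi$ of $Q_j$. Its $g_0$-component lies in $[\Lambda-17\chi,\Lambda_j+21\chi]$, so it belongs to $Q_{j+1}'$. Exchanging the roles gives (10) for the next round.

Finally, $|n-g_0|\le\xi$. By (11), $E$ descends at most $4\Lambda+\xi\tau$ in any round or initial part of a round. Its total descent is at most $2T(4\Lambda/\tau+\xi)$, which is less than $\sigma$ for small $\delta$. ∎

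### C. Three or More Pursuers Versus One Evader

We now combine Lemmas 4 and 5. The next theorem holds for every $N\ge1$.

**Theorem 1 (Winning condition).** Fix $d$, $N$, the finite horizon $T$ and the initial positions. There are $c,C>0$ such that the following statements hold for every nondecreasing $\varepsilon$, every $r\ge0$ and every $\eta\in[0,c]$.

**(a)** If $\mu_1<0$ and $\varepsilon(\rho)\le c\,\rho\sqrt{\rho+\eta}$ for all $\rho\in(r,D]$, then the pursuers win, without communication.

**(b)** If $d\ge3$, $\mu_2>0$, and $\varepsilon(\rho)\ge C\rho\sqrt{\rho+\eta}$ for some $\rho\in(r,c]$, then the evader wins. For $\eta=0$, one causal randomized choice of path and reports succeeds with probability at least $1-e^{-c/\rho}$ against every pursuit strategy, including randomized ones.

**(c)** If $d=2$, $\mu_1<0$ and $\varepsilon(\rho)\le c\rho$ for all $\rho\in(r,D]$, then the pursuers win, without communication.

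*Proof.* For (a) and (c), let $\{z:n_i\cdot z=w_i\}$ be the initial bisector of $P_i$ and $E$, with $n_i$ oriented as in Lemma 4. Since $\mu_1<0$ and $\mathcal G$ is compact, there is $\sigma>0$ such that every $z\in\mathcal G$ satisfies $n_i\cdot z>w_i+\sigma$ for some $i$. If every pursuer follows Lemma 4, then $E$ cannot reach $\mathcal G$ uncaptured.

For (b), the condition $\mu_2>0$ gives an interior point $z^*$ of $\mathcal G$ that is strictly closer to $e^0$ than to every pursuer except possibly one, say $P_1$. Put $t^*=|z^*-e^0|<T$ and $g=(z^*-e^0)/t^*$. Choose $\sigma>0$ with
$$
z_d^*<-\sigma,\qquad |z^*-p_i^0|\ge t^*+3\sigma\quad(i\ne1).
$$
We will arrange that
$$
|e(t)-e^0-tg|\le\sigma,\qquad 0\le t\le t^*. \tag{12}
$$
Then $e(t^*)\in\Omega_{\rm goal}$. If $\eta T\le\sigma$, the triangle inequality also gives $|p_i(t)-e(t)|\ge\sigma$ for $i\ne1$ and $t\le t^*$.

Take $\theta=\min\{\pi/4,\sigma/(4T)\}$ in Lemma 5, and set
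$$
\ell=\rho/c_0,\qquad \beta^2=B(\rho+\eta),
$$
where the constant $B$ is fixed below. The evader starts along $g$ at unit speed, with truthful reports. Whenever its distance from $P_1$ falls to $\ell$ during straight flight, it performs the maneuver of Lemma 5, always with the same $g$. It then flies along the resulting vector $h$.

After a maneuver, $h\cdot(p_1-e)\le-2\ell$. During the following straight flight this quantity grows at rate at most $\eta$. The next maneuver therefore begins at least $\ell/\eta$ later, and never if $\eta=0$. The total time spent maneuvering is at most
$$
\Big(1+\frac{\eta T}{\ell}\Big)\frac{C\ell}{\beta^2}\le\frac{C'}{B}.
$$
At all other times the heading is within $2\theta$ of $g$. The left side of (12) is thus at most $2\theta T+2C'/B$.

Fix $B$ so large that this is at most $\sigma$ and that $\eta/\beta^2\le1/B$ is small enough for Lemma 5. For small $\rho$ and $\eta$, the number $\beta$ is also small enough, $\ell<|p_1^0-e^0|$, and $\rho\le\sigma$.

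All pursuers then stay at distance at least $\rho>r$, so there is no capture. The errors are at most
$$
\beta\ell=\frac{\sqrt B}{c_0}\,\rho\sqrt{\rho+\eta}.
$$
If $C\ge\sqrt B/c_0$ in the statement, this is at most $\varepsilon(\rho)$. Since $\varepsilon$ is nondecreasing, (2) holds. Choosing successful signs in each maneuver proves that the evader wins.

If $\eta=0$, there is at most one maneuver and $\beta^2=B\rho$, so Lemma 5 gives the stated probability. For a randomized pursuit strategy, condition on its random choices, which are independent of the evader's coins. ∎

**Theorem 2 (Two-thirds law).** Let $d\ge3$, and fix a singly covered configuration with finite horizon $T$. For sufficiently small $\delta>0$, $\alpha>0$ and $\eta\ge0$, the following hold.

**(a)** For the absolute error $\varepsilon\equiv\delta$,
$$
r^*\asymp\frac{\delta}{\sqrt{\eta+\delta^{2/3}}}.
$$
In particular, $r^*\asymp\delta^{2/3}$ for equal speeds.

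**(b)** For the relative error $\varepsilon(\rho)=\alpha\rho$, the pursuers win if $r+\eta\ge C\alpha^2$, and the evader wins if $r+\eta\le c\alpha^2$. In particular, $r^*\asymp\alpha^2$ for equal speeds.

**(c)** Let $r=\eta=0$ and $\varepsilon(\rho)=a\rho^k$ with $k\ge0$. If $k<3/2$, the evader wins for every $a>0$. If $k\ge3/2$, the pursuers win for all sufficiently small $a$.

By contrast, if $d=2$ and $\mu_1<0$, then $r^*\asymp\delta$ in case (a), and the pursuers win with $r=\eta=0$ in case (b).

*Proof.* For (a), put $\rho_\delta=\delta/\sqrt{\eta+\delta^{2/3}}$. Considering $\eta\le\delta^{2/3}$ and $\eta>\delta^{2/3}$ separately gives
$$
\delta/\sqrt2\le\omega(\rho_\delta)\le\delta .
$$
The ratio $\omega(\rho)/\rho$ is increasing. Hence Theorem 1(a) applies when $r$ is a large multiple of $\rho_\delta$. Theorem 1(b) applies when $\rho$ is a small multiple of $\rho_\delta$ and $r<\rho$.

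Parts (b) and (c) follow by substituting the given profiles into Theorem 1(a) and (b). The planar statements follow from Theorem 1(c) and Lemma 3. ∎

By Lemma 1, Theorem 2 applies at every interior point of the three-pursuer winning subspace of [2], once $T$ is large enough. The evader's wins remain valid when there is no deadline.

### D. Extensions to Doubly Covered Configurations

Adding pursuers does not improve the exponent $2/3$ as long as $\mu_2>0$. The last theorem shows that it does improve when $\mu_2<0$.

**Theorem 3 (Double coverage).** Let $d\ge2$, $\eta=0$ and $\varepsilon\equiv\delta$, and fix a doubly covered configuration with finite horizon $T$. Then, for small $\delta$,
$$
c\,\delta\le r^*\le C\,\delta^{3/4}.
$$

*Proof.* The lower bound is Lemma 3. For the upper bound, compactness gives $\sigma\in(0,e_d^0/2)$ such that every point of
$$
\mathcal G_\sigma=\{z:z_d\le2\sigma,\ |z-e^0|\le T\}
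$$
is strictly closer to at least two of the $p_i^0$ than to $e^0$. Use this $\sigma$ in Lemma 6, with the parameters (9) and $r=3\chi$. All pursuers use the report $m=m_1$.

Let $H_i$ be the closed half-space of points at least as close to $p_i^0$ as to $e^0+\Lambda g_0$. For small $\delta$, every point within $\Lambda+\delta$ of $\mathcal G_\sigma$ lies in at least two of the $H_i$.

Let $F_i$ be the map that fixes $H_i$ and reflects its complement across $\partial H_i$. It is 1-Lipschitz, and $F_i(e^0+\Lambda g_0)=p_i^0$. By Lemma 2, $P_i$ can track $F_i(e+\Lambda g_0)$ with error at most $3\delta^{2/3}T^{1/3}=o(\Lambda)$.

At each multiple of $\tau$, the team checks whether $m+\Lambda g_0$ lies in two of the $H_i$. At the first successful check, the two corresponding pursuers are within $o(\Lambda)$ of $m+\Lambda g_0$, and they start the relay of Lemma 6.

A check succeeds whenever the height of $E$ is at most $2\sigma$. Since $\tau\le\sigma$ for small $\delta$, the evader remains above height $\sigma$ until the relay starts. Lemma 6 then keeps it from reaching the goal uncaptured. Hence $r^*\le3M^{1/3}\delta^{3/4}$. ∎

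## V. CONCLUSION

Over a fixed finite horizon, the barrier of an equal-speed reach-avoid game responds to bounded adversarial sensing errors differently in two and three dimensions. In the plane, a capture radius comparable to the error suffices. In space, a singly covered configuration needs a radius of order $\delta^{2/3}$, and point capture requires errors that vanish at least as fast as the $3/2$ power of the range. For sufficiently long horizons, this includes the whole interior of the three-pursuer winning subspace. The exponent improves when $\mu_2$ becomes negative, which gives a quantitative reason to place the pursuers so that they cover the goal twice.

Two questions remain open. The exact order of $r^*$ for doubly covered configurations in space is only bracketed by Theorem 3. Also, all pursuit guarantees proved here have constants that depend on $T$. We do not know whether three equal-speed pursuers with a fixed capture radius can guard the plane forever under a positive absolute error.
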